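# Exponential convergence and its limits in online regularized pairwise learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo, Ying and Zhou proved polynomial convergence rates for online regularized pairwise learning with the hinge loss, and asked whether exponential convergence is possible. We answer this question for the mean squared error of the last iterate. The step sizes may depend on the problem and on the horizon $T$, but must be deterministic, nonincreasing and universally consistent. For every distribution and bounded kernel, the error is at least $e^{-C\sqrt T}$ unless the regularization function minimizes almost every conditional risk. Conversely, the error is at most $e^{-cT}$ for suitable step sizes if it is a uniformly sharp minimizer of these risks. For finitely supported, symmetric and nondegenerate problems, we show that there are exactly five optimal rates,
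$$\Theta(T^{-1}),\qquad \Theta(T^{-2}),\qquad e^{-\Theta(\sqrt T)},\qquad e^{-\Theta(\sqrt{T\log T})},\qquad e^{-\Theta(T)},$$
and we give an explicit criterion for each.

**Keywords** Pairwise learning · Online learning · Lower bounds · Exponential convergence · RKHS

**Mathematics Subject Classification (2020)** 68Q32 · 68T05 · 62L20

## 1 Introduction

Let $z_t=(x_t,y_t)$, $t=1,\dots,T$, be independent examples from a distribution $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X\subseteq\mathbb R^d$ and $\mathcal Y\subseteq\mathbb R$. Let $K$ be a bounded Mercer kernel on $\mathcal X^2$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, which is separable. In ranking and metric learning, a function $f\in\mathcal H_K$ is evaluated on two examples at a time. A standard loss is $(1-r(y,y')f(x,x'))_+$, where the bounded measurable function $r$ compares the labels.

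Guo, Ying and Zhou [4] studied the online algorithm that pairs each new example with all earlier ones. For a fixed regularization parameter $\lambda>0$, they bounded the mean squared distance from its last iterate to the regularization function $f_\lambda$ by $\mathcal O(\log T/T)$. In their Section 4 they asked whether conditions on the step sizes and on $\mathcal H_K$ can give an exponential rate.

We determine how far this bound can be improved on an individual problem by deterministic, nonincreasing, universally consistent step sizes. The answer depends on the *conditional risks*, obtained by fixing the new example and averaging over its partner. The algorithm samples the first argument of the loss once per step, but averages the second over the whole past. If the conditional risks disagree about the minimizer, a run of about $\sqrt T$ unfavourable examples causes an error that cannot be repaired. If they share a sharp minimizer, every step makes progress once the empirical distribution of the past is accurate.

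Section 2 states the results, and Section 2.1 compares them with earlier work. Section 3 contains the proofs. Section 4 describes what remains open.

## 2 Learning algorithm and main results

A *problem* is a tuple $(\rho,K,r,\lambda)$. Put $\Phi(z,z')=r(y,y')K_{(x,x')}$, so that $\langle f,\Phi(z,z')\rangle_K=r(y,y')f(x,x')$. The conditional risk and the regularized risk are
$$\mathcal E_\lambda(f|z)=\int\big(1-\langle f,\Phi(z,z')\rangle_K\big)_+d\rho(z')+\frac\lambda2\|f\|_K^2,\qquad \mathcal E_\lambda(f)=\int\mathcal E_\lambda(f|z)\,d\rho(z).$$
The regularization function $f_\lambda$ is the minimizer of $\mathcal E_\lambda$. We call $\langle f_\lambda,\Phi(z,z')\rangle_K$ the *margin* of the pair $(z,z')$.

**Definition 1** ([4]) Online regularized pairwise learning (ORPL) starts from $f_2=0$ and sets, for $2\le t\le T$,
$$f_{t+1}=f_t-\eta_tg_t,\qquad g_t=\lambda f_t-\frac1{t-1}\sum_{j<t}\Phi(z_t,z_j)\,\mathbf 1\big[\langle f_t,\Phi(z_t,z_j)\rangle_K\le1\big].\tag{1}$$
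Its error is $R_T=\mathbb E\|f_{T+1}-f_\lambda\|_K^2$.

**Definition 2** A *schedule* assigns deterministic step sizes $\eta_2,\dots,\eta_T$ to each horizon $T$. It is *admissible* if $1/\lambda\ge\eta_2\ge\dots\ge\eta_T>0$ and
$$\lim_{T\to\infty}\sum_{t=2}^T\eta_t\mathbf 1[\eta_t\le\varepsilon]=\infty\qquad\text{for every }\varepsilon>0.\tag{2}$$

For a nonincreasing sequence independent of $T$, (2) is the condition $\eta_t\to0$, $\sum_t\eta_t=\infty$ of [4, Theorem 1]. Among nonincreasing schedules bounded by $1/\lambda$, it holds exactly when $R_T\to0$ for all $\rho,K,r$ (Lemma 3.2 and Remark 3.1).

The positive constants $c,C$ below depend on the problem and not on $T$. In the lower bounds they are also independent of the schedule, although the meaning of "large $T$" may depend on it.

The first theorem needs no assumption on the support of $\rho$, the dimension of $\mathcal H_K$ or the growth of the risk.

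**Theorem 1** *Suppose that $f_\lambda$ fails to minimize $\mathcal E_\lambda(\cdot|z)$ for all $z$ in a set of positive measure. Then every admissible schedule satisfies $R_T\ge e^{-C\sqrt T}$ for large $T$.*

For the upper bounds, assume that there are a closed subspace $V\subseteq\mathcal H_K$ and $\delta,\mu\in(0,1]$ such that
$$\Phi(z,z')\in V\quad\text{for almost every pair of margin at most }1+\delta,\tag{3}$$
$$\mathcal E_\lambda(f_\lambda+e)-\mathcal E_\lambda(f_\lambda)\ge\mu\|e\|_K\quad\text{for all }e\in V.\tag{4}$$
Condition (4) is called *sharpness* on $V$. Condition (3) is automatic for $V=\mathcal H_K$. For $2\le m\le\sqrt T$ and $q=1-1/m$, consider the step sizes
$$\eta_t=\frac1\lambda\max\Big\{m^{-1}q^{(t-T/2)_+},\ T^{-1/2}q^{(t-3T/4)_+}\Big\}.\tag{5}$$

**Theorem 2** *Assume (3) and (4). In each case below, (5) is admissible and the bound holds for large $T$.*

(i) *With $m=\sqrt T$, we have $R_T\le e^{-c\sqrt T}$.*

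(ii) *If $f_\lambda$ minimizes $\mathcal E_\lambda(\cdot|z)$ for almost every $z$, then $m=\sqrt{T/\log T}$ gives $R_T\le e^{-c\sqrt{T\log T}}$.*

(iii) *If (4) holds with $\mathcal E_\lambda(\cdot|z)$ in place of $\mathcal E_\lambda$ for almost every $z$, then a sufficiently large constant $m$ gives $R_T\le e^{-cT}$.*

Now let $\rho$ have finite support $\mathcal Z_0$, and consider only points of $\mathcal Z_0$. Let $v_1,\dots,v_k$, $k\ge0$, be the distinct values of $\Phi$ on pairs of margin exactly $1$, and suppose that they are linearly independent. Let $P$ be the orthogonal projection onto their span $V$, and let $Q=I-P$. Define
$$\Psi=\Phi\,\mathbf 1[\langle f_\lambda,\Phi\rangle_K<1],\qquad h=Q\Psi,\qquad \pi_i(z)=\rho\{z':\Phi(z,z')=v_i\},$$
and define the numbers $\beta_i(z)$ by
$$P\Big(\lambda f_\lambda-\int\Psi(z,z')\,d\rho(z')\Big)=\sum_{i=1}^k\beta_i(z)v_i .$$
The optimality conditions for $f_\lambda$ read $\lambda Qf_\lambda=\mathbb Eh$ and $0\le\mathbb E\beta_i\le\mathbb E\pi_i$.

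**Definition 3** A finitely supported problem is *symmetric* if $\Phi(z,z')=\Phi(z',z)$. It is *nondegenerate* if the following hold.

- (N1) The $v_i$ are linearly independent, and $0<\mathbb E\beta_i<\mathbb E\pi_i$ for all $i$.
- (N2) $\beta_i(z)\notin\{0,\pi_i(z)\}$ whenever $\pi_i(z)>0$.
- (N3) Some other distribution on $\mathcal Z_0$ has a different regularization function.

Conditions (N1) and (N2) are linear independence and strict complementarity conditions. Condition (N3) says that there is something to learn.

**Theorem 3** *Every finitely supported, symmetric, nondegenerate problem falls into exactly one of the following cases. Some admissible schedule attains the stated rate, and every admissible schedule satisfies the matching lower bound for large $T$.*

| Case | Condition | Optimal $R_T$ |
|---|---|---|
| (a) | $z\mapsto\int h(z,z')d\rho(z')$ is not constant | $\Theta(T^{-1})$ |
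| (b) | that map is constant, but $h$ is not | $\Theta(T^{-2})$ |
| (c) | $h$ is constant, and $\beta_i(z)\notin[0,\pi_i(z)]$ for some $i,z$ | $e^{-\Theta(\sqrt T)}$ |
| (d) | $h$ is constant, $0\le\beta_i(z)\le\pi_i(z)$ for all $i,z$, and some $\pi_i(z)=0$ | $e^{-\Theta(\sqrt{T\log T})}$ |
| (e) | $h$ is constant, and $0<\beta_i(z)<\pi_i(z)$ for all $i,z$ | $e^{-\Theta(T)}$ |

*Symmetry is not needed in cases (c)–(e).*

**Example** All five cases occur when $\mathcal X$ is a single point and $K\equiv1$. First take $\lambda=1/5$, with $r(y,y')=1$ for $y=y'$ and $r(y,y')=-1$ otherwise. Let $p_y$ be the class probabilities and $s=\sum_yp_y^2$.

- If $|2s-1|<\lambda$, then $f_\lambda=(2s-1)/\lambda$, $k=0$ and $h=r$. Thus $p=(\frac35,\frac25)$ gives (a), and $p=(\frac12,\frac12)$ gives (b).
- If $2s<1-\lambda$, then $f_\lambda=v_1=-1$, $\pi_1(y)=1-p_y$ and $\beta_1(y)=\lambda+p_y$. Thus $p=(\frac12,\frac14,\frac14)$ gives (c), and every $p$ with $\max_yp_y<\frac25$ gives (e).

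For (d), take $\lambda=1$ and three equally likely labels $0,1,2$. Let $r=\frac12$ if either label is $0$, $r(1,2)=r(2,1)=2$, and $r(1,1)=r(2,2)=0$. Then $f_\lambda=\frac12$, $v_1=2$, $\pi_1=(0,\frac13,\frac13)$ and $\beta_1=(0,\frac16,\frac16)$. In all these examples a point mass verifies (N3).

Theorem 1 also rules out exponential convergence in two familiar settings.

**Corollary 4** *The lower bound of Theorem 1 holds in each of the following cases.*

(i) *The map $\varsigma\mapsto\int K_{(x,x')}\,d\varsigma(x,x')$ is injective on finite signed measures, as it is for a Gaussian kernel on $\mathcal X^2$. In addition, $f_\lambda\ne0$ and the marginal of $\rho$ on $\mathcal X$ is not a point mass.*

(ii) *$\Phi(z,z')$ depends only on $z$, and its distribution is not carried by two points.*

In case (ii), ORPL is the univariate hinge loss algorithm of [22]. The exponential rate in Theorem 2(iii) therefore comes from averaging over past partners.

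### 2.1 Related work and discussion

Online pairwise learning was analysed through online-to-batch conversion in [9, 19]. Further convergence rates appear in [1, 4, 18, 21, 23]. All these rates are polynomial in $T$.

Geometrically decreasing step sizes for sharp deterministic problems go back to Shor and Goffin [3]. For stochastic problems, linear convergence *at a fixed confidence level* was proved by Xu, Lin and Yang [20], Davis, Drusvyatskiy and Charisopoulos [2], and Law, Walton and Yang [11]. Balancing accuracy against failure probability in such bounds gives a mean squared error of $e^{-c\sqrt T}$. Theorem 2(i) is a pairwise version of this known fact. Theorem 1 shows that, for admissible schedules, the square root cannot be removed on any problem whose conditional risks disagree.

Shapiro and Homem-de-Mello [15] showed that batch empirical minimization recovers the unique solution of a finitely supported, piecewise linear convex problem except with exponentially small probability. Their argument applies near a sharp minimum of the hinge risk as well. The obstruction in case (c) thus belongs to the online iteration.

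Lower bounds for the last iterate of subgradient methods are given in [6, 8, 10]. Van Parys [17] determines optimal failure exponents at fixed accuracy. These results concern the worst case over a class of objectives. Our lower bounds fix the problem first and allow the schedule to be tuned to it. To our knowledge, Theorem 1, parts (ii) and (iii) of Theorem 2, and the classification in Theorem 3 are new.

Several tools are borrowed. Lemma 3.1 uses Rademacher averages and peeling, as in [4]. Lemma 3.3 is a drift argument in the manner of Hajek [5], which was used in [11] to bound the distance to a sharp minimum by $\mathcal O(1/T)$. Lemma 3.5 compares later iterates with an earlier one, an idea of Shamir and Zhang [14] that we use here for a lower bound. Cases (a) and (b) rely on Hoeffding's projection for U-statistics [7].

## 3 Technical results and proofs

Replacing $K$ by $K/\lambda$ and $\eta_t$ by $\lambda\eta_t$ turns the regularization parameter into $1$. This preserves the iterates and multiplies $R_T$ by $\lambda$. We therefore assume $\lambda=1$ and drop the subscript $K$.

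### 3.1 General technical results

Let $B\ge1$ bound $\|\Phi\|$, and put $G=4B$ and $e_t=f_t-f_\lambda$. By induction, $\|f_t\|\le B$. The minimizers of the risk and of the conditional risks also have norm at most $B$. In particular, $\|e_t\|,\|g_t\|\le G$. Define
$$S_t=\sum_{s=t}^T\eta_s,\qquad \omega_t=\eta_t\prod_{s=t+1}^T(1-\eta_s),$$
with $S_t=0$ for $t>T$. After time $t$, the iterate travels a distance of at most $GS_t$.

Write $F=\mathcal E_\lambda$ and $F_z=\mathcal E_\lambda(\cdot|z)$. Let $F_{z,t}$ be $F_z$ with $\rho$ replaced by the empirical distribution $\rho_t$ of $z_1,\dots,z_{t-1}$. These functions are $1$-strongly convex, and they are $G$-Lipschitz on the ball of radius $3B$. Set
$$D_{t,z}(e)=(F_{z,t}-F_z)(f_\lambda+e)-(F_{z,t}-F_z)(f_\lambda),\qquad \bar D_t=\int D_{t,z}\,d\rho(z).$$
Both are $2B$-Lipschitz and vanish at $0$.

Let $\mathbb E_t$ denote expectation given $z_1,\dots,z_{t-1}$. Since $g_t\in\partial F_{z_t,t}(f_t)$, every $f$ satisfies
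$$\|f_{t+1}-f\|^2\le\|f_t-f\|^2-2\eta_t\langle g_t,f_t-f\rangle+G^2\eta_t^2,\tag{6}$$
$$\langle g_t,f_t-f\rangle\ge F_{z_t}(f_t)-F_{z_t}(f)+\tfrac12\|f_t-f\|^2+D_{t,z_t}(e_t)-D_{t,z_t}(f-f_\lambda).\tag{7}$$
Taking $f=f_\lambda$ and using the strong convexity of $F$ gives
$$\mathbb E_t\langle g_t,e_t\rangle\ge\|e_t\|^2+\bar D_t(e_t).\tag{8}$$

Let $\Lambda_t(z)=\sup\{|D_{t,z}(e)|/\|e\|:4^{-T}\le\|e\|\le G\}$. Denote by $\Omega_\varepsilon$ the event that $\Lambda_t(z_t)\le\varepsilon$ and $\int\Lambda_t\,d\rho\le\varepsilon$ for all $T/8\le t\le T$.

**Lemma 3.1** *For all $z$ and $R>0$,*
$$\mathbb E\sup_{\|e\|\le R}|D_{t,z}(e)|\le\frac{4BR}{\sqrt{t-1}},\tag{9}$$
*and the same holds for $\bar D_t$. For large $T$ and $T^{-1/4}\le\varepsilon\le1$, we have $\mathbb P(\Omega_\varepsilon^c)\le e^{-c\varepsilon^2T}$.*

*Proof* Symmetrization costs a factor $2$. By the contraction inequality [12, Theorem 4.12], removing $1$-Lipschitz functions that vanish at zero from an absolute Rademacher average costs another factor $2$. The left side of (9) is therefore at most $\frac{4R}{t-1}\mathbb E\|\sum_{j<t}\epsilon_j\Phi(z,z_j)\|$, with independent signs $\epsilon_j$. This proves (9), and integration over $z$ gives the bound for $\bar D_t$.

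Changing one example changes the supremum by at most $2BR/(t-1)$. By McDiarmid's inequality [13], the supremum exceeds its mean by $Rs$ with probability at most $e^{-(t-1)s^2/(2B^2)}$. Apply this to the $\mathcal O(T)$ dyadic radii between $4^{-T}$ and $2G$. For $t\ge T/8$ and each fixed $z$, we obtain
$$\mathbb P(\Lambda_t(z)>\varepsilon/2)\le CTe^{-c\varepsilon^2T}.$$
By independence this also holds for $z=z_t$. Moreover, $\int\Lambda_t\,d\rho\le\varepsilon/2+2B\rho\{\Lambda_t>\varepsilon/2\}$. Markov's inequality and a union bound over $t$ finish the proof, since $\varepsilon^2T\ge\sqrt T$ absorbs the polynomial factors. □

**Lemma 3.2** *Fix $s_0\in(0,1]$ and an admissible schedule, and let $t_1=\min\{t:S_t\le s_0\}$. As $T\to\infty$,*
$$t_1\to\infty,\qquad\eta_{t_1}\to0,\qquad S_{t_1}\to s_0,\qquad\max_{t_1\le t\le T+1}\mathbb E\|e_t\|^2\to0 .$$

*Proof* Fix $\varepsilon<s_0/2$, and let $t_\varepsilon$ be the first $t\ge\varepsilon^{-2}$ with $\eta_t\le\varepsilon$. By (2), $S_{t_\varepsilon}\to\infty$. Hence eventually $t_1>t_\varepsilon$, $\eta_{t_1-1}\le\varepsilon$ and $S_{t_1}\ge s_0-\varepsilon$. For $t\ge t_\varepsilon$, (6), (8) and (9) give
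$$\mathbb E\|e_{t+1}\|^2\le(1-2\eta_t)\mathbb E\|e_t\|^2+C\varepsilon\eta_t .$$
So $\mathbb E\|e_t\|^2\le G^2e^{-2(S_{t_\varepsilon}-s_0)}+C\varepsilon$ for $t\ge t_1$. Let $T\to\infty$ and then $\varepsilon\to0$. □

*Remark 3.1* Condition (2) is also necessary for a nonincreasing schedule to converge on all problems. Take $K\equiv1$ and $r(y,y')=y$, with $y$ uniform on $\{0,1\}$. Then
$$4R_T=\prod_t(1-\eta_t)^2+\sum_t\omega_t^2 .$$
Suppose the sum in (2) is at most $M$ for some $\varepsilon\le1/2$. Either all steps are at most $\varepsilon$ and $\prod_t(1-\eta_t)\ge e^{-2M}$, or the last larger step has $\omega_t\ge\varepsilon e^{-2M}$.

The next two lemmas are used for the upper bounds.

**Lemma 3.3** *Let $\xi_t$ be the image of $e_t$ under a fixed orthogonal projection, and let $0<\nu\le1$. Suppose that the steps are nonincreasing and that deterministic numbers $b_{t_0},\dots,b_{T+1}$ satisfy*
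$$b_{t_0}\ge2G,\qquad0\le b_t-b_{t+1}\le\nu\eta_t,\qquad b_t\ge8G^2\eta_t/\nu\qquad(t_0\le t\le T).$$
*Call $t\in[t_0,T]$ critical if $b_t/2<\|\xi_t\|\le b_t$. Say that a crossing occurs if $\|\xi_t\|>b_t$ for some $t\in[t_0,T+1]$.*

(i) *No crossing occurs on a path with $\langle g_t,\xi_t\rangle\ge3\nu\|\xi_t\|$ at all critical times.*

(ii) *The probability that a crossing occurs and $\mathbb E_t\langle g_t,\xi_t\rangle\ge3\nu\|\xi_t\|$ holds at all critical times is at most $\sum_{s=t_0}^T\exp\big(-\nu b_s/(8G^2\eta_s)\big)$.*

*Proof* For $\xi_t\ne0$, the inequality $2\|\xi_t\|\|\xi_{t+1}\|\le\|\xi_t\|^2+\|\xi_{t+1}\|^2$ gives
$$\|\xi_{t+1}\|\le\|\xi_t\|-\eta_t\frac{\langle g_t,\xi_t\rangle}{\|\xi_t\|}+\frac{G^2\eta_t^2}{2\|\xi_t\|}.\tag{10}$$
Put $X_t=\|\xi_t\|-b_t$. We always have $|X_{t+1}-X_t|\le2G\eta_t$, so $\|\xi_s\|\le b_s/2$ implies $X_{s+1}\le-b_s/4$. At a critical time, (10) gives
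$$X_{t+1}-X_t\le\eta_t\big(2\nu-\langle g_t,\xi_t\rangle/\|\xi_t\|\big).$$
This proves (i).

For (ii), fix $s$ and put $\theta=\nu/(2G^2)$. Let $t>s$ be a critical time at which the conditional inequality holds. Hoeffding's lemma and $\eta_t\le\eta_s$ give
$$\mathbb E_te^{\theta(X_{t+1}-X_t)/\eta_s}\le\exp\big(-\theta\nu\eta_t/\eta_s+2G^2\theta^2\eta_t^2/\eta_s^2\big)\le1 .$$
Thus $e^{\theta X_t/\eta_s}$, $t>s$, is a supermartingale when stopped at the first time that is not of this kind. If $\|\xi_s\|\le b_s/2$, it reaches $1$ with conditional probability at most $e^{-\theta b_s/(4\eta_s)}$. Now sum over the last time $s$ before the first crossing at which $\|\xi_s\|\le b_s/2$. □

**Lemma 3.4** *Fix $\delta_0\in(0,1]$ and $\varepsilon\le\delta_0/4$. Suppose that the steps are nonincreasing, $\eta_{\lceil T/8\rceil}\to0$, and $\sum_{T/8\le t<T/4}\eta_t\ge24G/\delta_0$. Then, for large $T$,*
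$$\mathbb P\Big(\Omega_\varepsilon\cap\Big\{\max_{t\ge T/4}\|e_t\|>\delta_0\Big\}\Big)\le T\exp\big(-c/\eta_{\lceil T/8\rceil}\big).$$

*Proof* Apply Lemma 3.3(ii) with $\xi_t=e_t$, $\nu=\delta_0/12$, $t_0=\lceil T/8\rceil$ and $b_t=\max\{\delta_0,\,2G-\nu\sum_{t_0\le s<t}\eta_s\}$. On $\Omega_\varepsilon$, (8) gives $\mathbb E_t\langle g_t,e_t\rangle\ge(\delta_0/2-\varepsilon)\|e_t\|\ge3\nu\|e_t\|$ at critical times. □

For the lower bounds, we locate a short block of time that uses up most of the remaining step mass. Let $t_1$ be as in Lemma 3.2. Given $\vartheta\in(0,1)$, $N\ge1$ and $A\ge4$, put
$$t_{j+1}=t_j+\lceil\min\{\vartheta t_j,N\}\rceil .$$
Let $J$ be the first index with $S_{t_{J+1}}\le S_{t_J}/A$. Set $\tau=t_J$ and $\tau'=\min\{t_{J+1},T+1\}$. Counting the blocks before time $T$ gives, for large $T$,
$$S_\tau\ge\tfrac12s_0A^{-C_\vartheta\log T-T/N},\qquad S_{\tau'}\le S_\tau/A,\qquad\tau'-\tau\le1+\min\{\vartheta\tau,N\}.\tag{11}$$

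The following lemma is the main step towards Theorem 1. It shows that a very accurate run must already be close to $f_\lambda$, on the scale $S_\tau$, early in this block.

**Lemma 3.5** *Fix $s_0,\vartheta,A$ and $\varepsilon>0$. There is $L\ge1$ such that, with $N=L\sqrt T$, the following holds for every admissible schedule and large $T$. If $R_T\le(S_\tau/T)^2$, then some $\sigma\in[\tau,\tau')$ satisfies*
$$S_\sigma\ge S_\tau/2,\qquad\mathbb E\|e_\sigma\|^2\le\varepsilon S_\tau^2 .$$

*Proof* The constants in this proof do not depend on $L$. Put
$$\Delta_t=\mathbb EF(f_t)-F(f_\lambda),\qquad U_t=\sum_{s=t}^T\eta_s\Delta_s,\qquad\theta_t=\frac{\eta_t}{S_t},\qquad W_t=S_t^2(\theta_t+t^{-1/2}).$$

*Step 1: a recursion for $U_t/S_t^2$.* Let $t\ge t_1$ satisfy $S_t\ge S_\tau/2$, so that $\sqrt{R_T}\le2S_t/T$. For $s\ge t$, the vector $e_s$ is within $\|e_{T+1}\|$ of the ball of radius $GS_t$. By (9) and the Lipschitz property,
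$$\mathbb E|\bar D_s(e_s)|+\mathbb E|\bar D_s(e_t)|\le CS_t/\sqrt t .$$
Also $\sum_{s\ge t}\eta_s^2\le\eta_tS_t$. Insert (7) into (6), take expectations and sum over $s=t,\dots,T$. The choices $f=f_\lambda$ and $f=f_t$ give, respectively,
$$2U_t\le\mathbb E\|e_t\|^2+CW_t,\qquad\mathbb E\|f_{T+1}-f_t\|^2+2U_t\le2S_t\Delta_t+CW_t.\tag{12}$$
Since $\|e_t\|^2\le\|f_{T+1}-f_t\|^2+2GS_t\|e_{T+1}\|+\|e_{T+1}\|^2$, the second inequality yields
$$\mathbb E\|e_t\|^2+2U_t\le2S_t\Delta_t+CW_t.\tag{13}$$
Together with the first, this gives $2U_t\le S_t\Delta_t+CW_t$. Hence
$$U_{t+1}=U_t-\eta_t\Delta_t\le(1-\theta_t)^2U_t+C\theta_tW_t .$$
As $S_{t+1}=(1-\theta_t)S_t$, whenever $\theta_t\le1/2$ we obtain
$$\frac{U_{t+1}}{S_{t+1}^2}\le\frac{U_t}{S_t^2}+C\theta_t(\theta_t+t^{-1/2}).\tag{14}$$

*Step 2: summation up to $\tau$.* By Lemma 3.2, $U_{t_1}/S_{t_1}^2\to0$. If $J>1$, then $\theta_t\le A\eta_t/S_{t_1}$ on $[t_1,t_2)$. On this block $\sum_t\theta_t\le A$ and $\max_t(\theta_t+t^{-1/2})\to0$, so it contributes $o(1)$.

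For $t\in[t_j,t_{j+1})$ with $2\le j<J$, monotonicity and the choice of $J$ give
$$\eta_t(t_j-t_{j-1})\le S_{t_{j-1}}\le A^2S_t .$$
Since $t\le4t_{j-1}$, it follows that $\theta_t\le C(t^{-1}+N^{-1})$. The same arguments show that $\theta_\tau\to0$. Thus (14) applies for all $t_1\le t<\tau$, and
$$\frac{U_\tau}{S_\tau^2}\le C\Big(\frac T{N^2}+\frac{\sqrt T}N\Big)+o(1)\le\frac CL+o(1).$$

*Step 3: choice of $\sigma$.* The times $\sigma\ge\tau$ with $S_\sigma\ge S_\tau/2$ lie in $[\tau,\tau')$, and their steps sum to at least $S_\tau/2$. One of them therefore has $\Delta_\sigma\le2U_\tau/S_\tau$. By (13),
$$\mathbb E\|e_\sigma\|^2\le4U_\tau+CW_\tau\le(C/L+o(1))S_\tau^2 .$$
Choosing $L$ large completes the proof. □

### 3.2 Proofs of main results

*Proof of Theorem 1* By separability, there are $f^\circ$ with $\|f^\circ\|\le B$ and $\chi\in(0,1]$ such that
$$\mathcal U=\{z:F_z(f^\circ)\le F_z(f_\lambda)-4\chi\}$$
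has measure $2p>0$. Put $u=f^\circ-f_\lambda$ and apply Lemma 3.5 with
$$s_0=\frac\chi{4G^2},\qquad\vartheta=\frac\chi{G^2},\qquad A=\frac{16G^2}\chi,\qquad\varepsilon=\frac12\Big(\frac\chi{8G}\Big)^2 .$$
By (11), $S_\tau\ge e^{-C\sqrt T}$. We are done if $R_T>(S_\tau/T)^2$. Otherwise, take $\sigma$ from the lemma.

The set $\mathcal U'=\{z\in\mathcal U:D_{\sigma,z}(u)\le\chi\}$ is determined by $z_1,\dots,z_{\sigma-1}$. Chebyshev's inequality gives $\mathbb E\rho(\mathcal U\setminus\mathcal U')\le C/\sigma\to0$. So, with probability at least $1/4$,
$$\rho(\mathcal U')\ge p\qquad\text{and}\qquad\|e_\sigma\|\le\chi S_\tau/(8G).$$
Given such a history, with probability at least $p^{N+1}$ we have $z_t\in\mathcal U'$ for all $t\in[\sigma,\tau')$. We show that the final error is then of order at least $S_\tau$.

The quantity $D_{t,z}(u)$ is a running average of terms bounded by $G^2/4$. By (11), it changes by at most $G^2\vartheta=\chi$ on $[\sigma,\tau')$. At these times, therefore,
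$$F_{z_t,t}(f^\circ)\le F_{z_t,t}(f_\lambda)-2\chi .$$
Also $\|e_t\|\le\|e_\sigma\|+GS_\tau\le2Gs_0=\chi/(2G)$. By convexity,
$$\langle g_t,u\rangle=\langle g_t,f^\circ-f_t\rangle+\langle g_t,e_t\rangle\le-2\chi+2G\|e_t\|\le-\chi .$$
Whatever examples arrive from time $\tau'$ on,
$$\langle e_{T+1},u\rangle\ge-\frac{\chi S_\tau}8+\chi(S_\sigma-S_{\tau'})-G^2S_{\tau'}\ge\frac{\chi S_\tau}4 .$$
Hence $R_T\ge\frac14p^{N+1}\big(\chi S_\tau/(4G)\big)^2\ge e^{-C\sqrt T}$. □

*Proof of Theorem 2* Define $\eta_{T+1}$ by (5) as well. Then $\eta_t=1/m$ for $t\le T/2$, and
$$q\eta_t\le\eta_{t+1}\le\eta_t,\qquad T^{-1/2}2^{-T}\le\eta_{T+1}\le m^{-1}e^{-T/(4m)}.\tag{15}$$
In (i) and (ii), the first half of the run verifies (2). In (iii), it is verified by the times in $[5T/8,3T/4]$, where $\eta_t=T^{-1/2}$ for large $T$.

Let $P$ be the orthogonal projection onto $V$, and put $Q=I-P$, $\xi_t=Pe_t$ and $\delta_0=\delta/(2B)$. By (3), for $\|e\|\le\delta_0$, almost every pair has the same hinge loss and the same indicator in (1) at $f_\lambda+e$ as at $f_\lambda+Pe$. Minimality then forces $f_\lambda\in V$. Consequently,
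$$F_z(f_\lambda+e)=F_z(f_\lambda+Pe)+\tfrac12\|Qe\|^2$$
for such $e$ and almost every $z$. In particular, $f_\lambda$ minimizes almost every $F_z$ in case (iii). Furthermore, if $\|e_t\|\le\delta_0$, then $Qe_{t+1}=(1-\eta_t)Qe_t$, and the subgradient inequality at $f_\lambda+\xi_t$ gives
$$\langle g_t,\xi_t\rangle\ge F_{z_t}(f_\lambda+\xi_t)-F_{z_t}(f_\lambda)+D_{t,z_t}(\xi_t).\tag{16}$$

Take $\varepsilon=\min\{\mu/2,\delta_0^2/(4G)\}$ in (i) and (iii), and $\varepsilon=m^{-1/4}$ in (ii). By Lemma 3.1, $\mathbb P(\Omega_\varepsilon^c)$ is at most $e^{-cT}$ for the first choice and $e^{-cT^{3/4}}$ for the second. Since $\|e_{T+1}\|\le G$, an exceptional event contributes at most $G^2$ times its probability to $R_T$.

*Step 1: localization.* In (i), Lemma 3.4 gives $\|e_t\|\le\delta_0$ for all $t\ge T/4$, except with probability $e^{-c\sqrt T}$. In (ii) and (iii), (7) gives $\langle g_t,e_t\rangle\ge\|e_t\|^2-\varepsilon G$ on $\Omega_\varepsilon$ for $t\ge T/8$. Iterating (6), we find on $\Omega_\varepsilon$ that
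$$\|e_t\|^2\le G^2e^{-T/(8m)}+\varepsilon G+G^2/m\le\delta_0^2\qquad(t\ge T/4),$$
provided that $m$ and $T$ are large. In all cases, localization implies $\|Qe_{T+1}\|\le Ge^{-T/(8m)}$.

*Step 2: cases (i) and (iii).* Apply Lemma 3.3 with $\nu=\mu/6$, $t_0=\lceil T/4\rceil$ and
$$b_t=\max\Big\{\nu m\eta_t,\ 2G-\nu\sum_{t_0\le s<t}\eta_s\Big\}.$$
By (15), its hypotheses hold for large $m$, and $2\cdot4^{-T}\le b_{T+1}\le e^{-T/(4m)}$ for large $T$. On the localized part of $\Omega_\varepsilon$, (16) gives at critical times
$$\mathbb E_t\langle g_t,\xi_t\rangle\ge\tfrac\mu2\|\xi_t\|\quad\text{in (i)},\qquad\langle g_t,\xi_t\rangle\ge\tfrac\mu2\|\xi_t\|\quad\text{in (iii)}.$$
On that event, a crossing has probability at most $Te^{-cm}$ in (i) and is impossible in (iii). This proves both assertions.

*Step 3: case (ii).* Put $X_t=\|\xi_t\|/\eta_t$ and
$$a_t=\frac{F_{z_t}(f_\lambda+\xi_t)-F_{z_t}(f_\lambda)}{\|\xi_t\|},$$
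with $a_t=\mu$ if $\xi_t=0$. Then $0\le a_t\le G$ and $\mathbb E_ta_t\ge\mu$. Call step $t$ *good* if $\|e_t\|\le\delta_0$ and $\Lambda_t(z_t)\le\varepsilon$. On $\Omega_\varepsilon$, all steps $t\ge T/4$ are good. At a good step with $X_t>m^{3/4}$, (10) and (16) give
$$\|\xi_{t+1}\|\le\|\xi_t\|-\eta_t(a_t-2\varepsilon).\tag{17}$$

If $\Omega_\varepsilon$ holds and $X_t>m^{3/4}$ throughout $[T/4,T/2]$, then the sum of $a_t-2\varepsilon$ over this interval is at most $Gm$. By Azuma's inequality, this has probability at most $e^{-cT}$. It remains to bound the probability of a later passage from $m^{3/4}$ to above $m^{7/8}$.

At a good step with $m^{3/4}<X_t\le m^{7/8}$, (15) and (17) imply
$$X_{t+1}/X_t\le\exp\big(4/m-a_tm^{-7/8}\big).$$
Let $\theta=\mu/(8G)$. For $X_t$ in this range and large $T$, convexity of the exponential gives
$$\mathbb E_t\big[(X_{t+1}/X_t)^{\theta m}\mathbf 1[t\text{ is good}]\big]\le e^{4\theta}\Big(1-\frac\mu G\big(1-e^{-\theta Gm^{1/8}}\big)\Big)\le1 .$$
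So $X_t^{\theta m}$ is a supermartingale if it is set to zero after a step that is not good and is stopped on leaving the range. If $X_s\le m^{3/4}$, then $X_{s+1}\le3m^{3/4}$. Summing over the last such $s$, the probability of a passage on $\Omega_\varepsilon$ is at most
$$T(3m^{-1/8})^{\theta m}\le e^{-cm\log m}.$$
Outside the exceptional events, $\|\xi_{T+1}\|\le m^{7/8}\eta_{T+1}\le e^{-T/(4m)}$. Both $T/m$ and $m\log m$ have order $\sqrt{T\log T}$, which proves (ii). □

*Proof of Theorem 3* The cases are disjoint, and they are exhaustive by (N2). Choose $\delta_0\in(0,1]$ so that a perturbation of $f_\lambda$ of norm at most $\delta_0$ keeps every margin other than $1$ strictly on its side of $1$. Put
$$\bar h=h-\mathbb Eh,\qquad h_1(z)=\int\bar h(z,z')\,d\rho(z'),\qquad d_t=\|\rho_t-\rho\|_1,\qquad p_{\min}=\min_{z\in\mathcal Z_0}\rho\{z\}.$$
Then $\mathbb Ed_t^4\le Ct^{-2}$ and $|D_{t,z}(e)|\le Bd_t\|e\|$. For $\|e\|\le\delta_0$,
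$$F_z(f_\lambda+e)-F_z(f_\lambda)=\sum_{i=1}^k\Big[\beta_i(z)\langle e,v_i\rangle_++\big(\pi_i(z)-\beta_i(z)\big)\langle-e,v_i\rangle_+\Big]-\langle h_1(z),e\rangle+\tfrac12\|e\|^2.\tag{18}$$
Averaging over $z$ and using (N1) and convexity proves (4). For $\|e_t\|\le\delta_0$, the indicators in (1) depend on $e_t$ only through $\xi_t=Pe_t$, so (16) holds here too. If $\|e_t\|\le\delta_0$ for all $t\ge t_0$, projecting (1) by $Q$ gives
$$Qe_{T+1}=\prod_{t=t_0}^T(1-\eta_t)\,Qe_{t_0}+Y,\qquad Y=\sum_{t=t_0}^T\frac{\omega_t}{t-1}\sum_{j<t}\bar h(z_t,z_j).\tag{19}$$

*Upper bound in (a).* Take $\eta_t=2/t$. By (6), (8) and $2Bd_t\|e_t\|\le\|e_t\|^2+B^2d_t^2$,
$$\mathbb E\|e_{t+1}\|^2\le(1-2/t)\,\mathbb E\|e_t\|^2+C/t^2 .$$
Induction gives $R_T\le C/T$.

*Upper bound in (b).* Take $\eta_t=\min\{1,L/t\}$ with a large constant $L$. Let $t_0=\lceil T/4\rceil$ and $\varepsilon=\min\{\delta_0/4,\mu/2\}$. By Lemmas 3.1 and 3.4, the event
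$$\Omega'=\Omega_\varepsilon\cap\Big\{\max_{t\ge t_0}\|e_t\|\le\delta_0\Big\}$$
fails with probability at most $e^{-cT}$.

Apply Lemma 3.3(ii) with $\nu=\mu/6$ and $b_t=n\eta_T+\nu S_t$, where $n\ge32G^2/\nu$. Here $b_{t_0}\ge\nu L\ge2G$ and $b_t/\eta_t\ge(n+\nu(T-t))/4$. Using (4) and (16), we get
$$\mathbb P\big(\Omega'\cap\{\|\xi_{T+1}\|>n\eta_T\}\big)\le Ce^{-cn}.$$
Integration over $n$ gives $\mathbb E\|\xi_{T+1}\|^2\le C/T^2$.

By symmetry and $h_1=0$, the terms $\bar h(z_t,z_j)$, $j<t$, are orthogonal in $L^2$. Hence $\mathbb E\|Y\|^2\le C\sum_{t\ge t_0}\eta_t^2/t\le C/T^2$, and (19) yields
$$\|Qe_{T+1}\|_{L^2}\le e^{-L}\|Qe_{\lceil T/4\rceil}\|_{L^2}+C/T .$$
The step sizes do not depend on $T$. For $e^{-L}\le1/16$, induction therefore shows that $t\|Qe_t\|_{L^2}$ is bounded.

*Lower bounds in (a) and (b).* Take $t_1$ from Lemma 3.2 with $s_0=\delta_0/(2G)$. The event $\Gamma=\{\|e_{t_1}\|\le\delta_0/2\}$ depends only on $z_1,\dots,z_{t_1-1}$, and $\mathbb P(\Gamma)\to1$. On $\Gamma$, all later errors have norm at most $\delta_0$, whatever the later examples are. So (19) holds on $\Gamma$ with $t_0=t_1$. Also $\omega_t\ge\eta_t/2$ for $t\ge t_1$, which gives $\sum_{t\ge t_1}\omega_t^2\ge c/T$ by the Cauchy–Schwarz inequality.

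Write $\bar h(z,z')=h_1(z)+h_1(z')+h_0(z,z')$. By symmetry, $h_0$ has mean zero in each argument. Revealing $z_t$, $t\ge t_1$, changes the conditional expectation of $Y$ by
$$M_t=\Big(\omega_t+\sum_{s>t}\frac{\omega_s}{s-1}\Big)h_1(z_t)+\omega_t\zeta_t,\qquad\zeta_t=\frac1{t-1}\sum_{j<t}h_0(z_t,z_j).$$
The variance of (19) given $z_1,\dots,z_{t_1-1}$ therefore yields
$$R_T\ge\sum_{t\ge t_1}\mathbb E\big[\mathbf 1_\Gamma\|M_t\|^2\big].$$
We have $\mathbb E\|\zeta_t\|^2=\mathbb E\|h_0\|^2/(t-1)$ and $\|\zeta_t\|\le Cd_t$. In case (a),
$$\mathbb E\big[\mathbf 1_\Gamma\|M_t\|^2\big]\ge\omega_t^2\big(\tfrac12\mathbb P(\Gamma)\,\mathbb E\|h_1\|^2-C/t\big)\ge c\,\omega_t^2 .$$
In case (b), $h_1=0$ and $h_0\neq0$, so the Cauchy–Schwarz inequality gives
$$\mathbb E\big[\mathbf 1_\Gamma\|M_t\|^2\big]\ge\frac{\omega_t^2}{t-1}\big(\mathbb E\|h_0\|^2-C\,\mathbb P(\Gamma^c)^{1/2}\big)\ge\frac{c\,\omega_t^2}T .$$
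Summation proves both lower bounds.

*Upper bounds in (c)–(e), and the lower bound in (c).* Let $h$ be constant, and suppose that $k=0$. Then $\Psi\equiv f_\lambda$. Whether or not $f_\lambda=0$, all margins are then below $1$, so $\Phi$ is constant. This contradicts (N3), and hence $k\ge1$.

Since $h$ vanishes on pairs of margin $1$, it vanishes identically, and (3) holds. By (18) and linear independence, $f_\lambda$ minimizes $F_z$ exactly when $0\le\beta_i(z)\le\pi_i(z)$ for all $i$. This minimum is sharp on $V$ exactly when all these inequalities are strict. Theorem 2 now gives the three upper bounds, and Theorem 1 gives the lower bound in (c).

*Lower bound in (d).* Choose $i$ and $z^\circ$ with $\pi_i(z^\circ)=\beta_i(z^\circ)=0$. By (N1) and (N2), some $z^\dagger$ has $0<\beta_i(z^\dagger)<\pi_i(z^\dagger)$. Let $u\in V$ satisfy $\langle u,v_j\rangle=\mathbf 1[j=i]$, and put $\alpha_t=\langle e_t,u\rangle$. Keep $t_1$ and $\Gamma$ as above. On $\Gamma$, for $t\ge t_1$, we have $\alpha_{t+1}=(1-\eta_t)\alpha_t-\eta_t\psi_t$, where
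$$\psi_t=\Big\langle f_\lambda-\int\Psi(z_t,z')\,d\rho_t(z'),\,u\Big\rangle-\rho_t\{z':\Phi(z_t,z')=v_i\}\,\mathbf 1[\langle e_t,v_i\rangle\le0].$$
If $z_t=z^\circ$, then $\psi_t$ is an affine function of $\rho_t$ alone, and it vanishes at $\rho_t=\rho$. If $z_t=z^\dagger$, then $\psi_t$ is within $Cd_t$ of one of the nonzero numbers $\beta_i(z^\dagger)$ and $\beta_i(z^\dagger)-\pi_i(z^\dagger)$. So there are $c_0,\varepsilon_0>0$ such that these two values of $\psi_t$ differ by at least $c_0$ whenever $d_t\le\varepsilon_0$.

Use the blocks in (11) with $A=T^2$, $N=\sqrt{T\log T}$ and a small constant $\vartheta$. Then
$$\eta_\tau\ge S_\tau/T\ge e^{-C\sqrt{T\log T}},\qquad S_{\tau'}\le\eta_\tau/T .$$
The event $\Gamma\cap\{d_\tau\le\varepsilon_0\}$ has probability tending to $1$. Fix a history $z_1,\dots,z_{\tau-1}$ in this event, and compare the two continuations
$$(z^\circ,z^\circ,\dots,z^\circ)\qquad\text{and}\qquad(z^\dagger,z^\circ,\dots,z^\circ)$$
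on $[\tau,\tau')$. Their values of $\alpha_{\tau+1}$ differ by at least $c_0\eta_\tau$. At later times in the block, their empirical distributions differ in one example, so their values of $\psi_t$ differ by at most $C/\tau$. Since $\prod_{t>\tau}(1-\eta_t)\ge1/2$, their values of $\alpha_{\tau'}$ differ by at least
$$c_0\eta_\tau/2-C\vartheta\eta_\tau\ge c_0\eta_\tau/4$$
for small $\vartheta$. One continuation therefore has $\|e_{\tau'}\|\ge c\eta_\tau$. The remaining steps move the iterate by at most $G\eta_\tau/T$, so
$$R_T\ge c\,p_{\min}^{N+1}\eta_\tau^2\ge e^{-C\sqrt{T\log T}}.$$

*Lower bound in (e).* Let $\rho'$ be a distribution given by (N3), with regularization function $f_\lambda'\ne f_\lambda$. By Lemma 3.2 applied to $\rho'$,
$$\mathbb E_{\rho'}\|f_{T+1}-f_\lambda\|^2\to\|f'_\lambda-f_\lambda\|^2>0 .$$
For large $T$, some sequence in $\mathcal Z_0^T$ thus gives $\|e_{T+1}\|^2\ge c$. Its probability under $\rho$ is at least $p_{\min}^T$, so $R_T\ge e^{-CT}$. □

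*Proof of Corollary 4* For (i), suppose that $f_\lambda$ minimizes $F_z$. The optimality condition (the general representer theorem, [16, Chapter 5]) gives
$$f_\lambda=\int\theta(z')\Phi(z,z')\,d\rho(z')$$
with a measurable $\theta$ taking values in $[0,1]$. Thus $f_\lambda$ is the image of a signed measure carried by $\{x\}\times\mathcal X$. If this held for almost every $z$, it would hold for two different values of $x$. By injectivity, the two mutually singular measures would be equal, and hence zero. This contradicts $f_\lambda\ne0$, so Theorem 1 applies.

For (ii), the minimizer of $F_z$ is $\Phi(z)/\max\{1,\|\Phi(z)\|^2\}$. It equals $f_\lambda$ for at most two values of $\Phi(z)$, so Theorem 1 applies again. □

*Remark 3.2* Knowledge of the horizon is essential in cases (c)–(e). Consider an admissible sequence independent of $T$, and let $u\in V$ satisfy $\langle u,v_j\rangle=\mathbf 1[j=1]$. When $\|e_t\|\le\delta_0$, the number $\mathbb E_t\langle g_t,u\rangle$ is within $C(\|e_t\|+d_t)$ of $\mathbb E\beta_1$ or of $\mathbb E\beta_1-\mathbb E\pi_1$. By (N1) and Lemma 3.2, $\mathbb E\|g_t\|\ge c$ for large $t$. Since $\eta_t\|g_t\|\le\|e_t\|+\|e_{t+1}\|$ and $\sum_t\eta_t=\infty$, we obtain $\sum_T\sqrt{R_T}=\infty$. No such sequence has $R_T=\mathcal O(T^{-2-\varepsilon})$ with $\varepsilon>0$.

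## 4 Conclusion

ORPL can converge exponentially in mean square, which answers the question of [4]. With admissible step sizes, this requires that $f_\lambda$ minimize almost every conditional risk. Otherwise the error is at least $e^{-C\sqrt T}$, and this order is attained under (3) and (4). For finitely supported, symmetric, nondegenerate problems, Theorem 3 gives the optimal rate in every case.

Three questions remain. First, for general distributions there is a gap between the necessary condition of Theorem 1 and the sufficient condition of Theorem 2(iii). Case (d) shows that the necessary condition is not sufficient. Second, our lower bounds do not cover nonmonotone or data-dependent step sizes. Third, the constants depend on the problem, including $\lambda$, so a regularization parameter that decreases with $T$ needs a separate analysis.
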